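# Influence-Optimistic Marginal Values: Optimal Quality Guarantees for Dec-POMDPs with Diminishing Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-optimistic upper bounds can certify heuristic solutions of large factored Dec-POMDPs, but nothing guarantees in advance that the certificate will be informative. This paper gives such a guarantee for problems with *diminishing influence*. In these problems rewards are nonnegative, and the rewards and the controlled dynamics that determine them are monotone with diminishing returns. The interaction graph, the number of agents, the finite horizon and the sensors are unrestricted. By being optimistic about marginal values, we compute in randomized polynomial time a decentralized policy and an upper bound that are within a factor 2 of each other, up to an arbitrarily small additive error. We also define an *influence strength* $\kappa\in[0,1]$ and improve the factor to $1+\kappa$, and to $2/(2-\kappa)$ for systems that earn nothing when left alone. The factors 2 and $2/(2-\kappa)$ are optimal: on the respective classes, achieving any smaller constant is NEXP-hard.

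## 1 Introduction

The decentralized partially observable Markov decision process (Dec-POMDP) models a team of agents that must act on private observations. Solving it is NEXP-complete [2], and approximating it is no easier in general [20]. Large instances are therefore handled by heuristics, whose distance from the optimum is usually unknown.

Oliehoek, Spaan and Witwicki [18] showed how to measure that distance when the value function does not factor. They split the problem into sub-problems, grant each the most favorable outside influence, and add the resulting values. On benchmarks with hundreds of agents, their bound and a heuristic solution were within a factor 1.7 of each other. They also suggested that a notion of *influence strength*, the impact of non-local behavior on local values, governs how well a problem can be approximated.

Two questions follow. Can a constant factor be promised beforehand, although every agent may eventually affect every reward? And what is the best factor that a given influence strength permits? Previous constant-factor results for teams use special sensing models [14], independent transitions [15], or nearly independent transitions at the price of an additive error that grows with the team [21].

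We address both questions for problems with *diminishing influence*, in which more effort and better states always help, but help less when much is already in place. Examples include maintaining equipment, disseminating information, and restoring habitats that recolonize one another. Transitions may be strongly coupled, and agents may observe and signal in arbitrary ways. Our results for this class are as follows.

1. A randomized polynomial-time algorithm returns a decentralized policy and an upper bound at most twice its value, plus any prescribed additive error. The bound holds even for a central controller that sees the entire state.
2. Suppose that the rest of the system can remove at most a fraction $\kappa$ of the value of any action. Then the factor improves to $1+\kappa$. It improves to $2/(2-\kappa)$ if the system earns nothing without the agents.
3. For every rational $\kappa\in(0,1]$, any constant below $2/(2-\kappa)$ is NEXP-hard on the latter class. In particular, 2 is optimal for the class as a whole.

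The key idea is to be optimistic about the past and realistic about the future. An action is scored as though all earlier effort had been lost, but against the plan that will actually follow it. The first choice makes the scores valid whatever the agents have observed. The second makes them add up to at most the value of a feasible policy.

The class does not contain the original FireFighting and Aloha benchmarks of [18]. Spreading fire makes actions complementary, and collisions make them harmful.

Section 2 gives the background and Section 3 defines diminishing influence. Section 4 develops local bounds, which Section 5 combines into a global bound and an algorithm. Section 6 proves optimality. Sections 7 and 8 discuss related work and conclude.

## 2 Background

**Definition 1.** A *factored Dec-POMDP* consists of agents $1,\dots,n$ with finite action and observation sets, a set of state factors, conditional probability tables (CPTs) for the factors and observations, a sum $R$ of local reward functions, and an initial distribution.

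A joint policy $\pi$ lets each agent act on its own observation history. Its value $V(\pi)$ is the expected total reward over stages $t=0,\dots,h-1$, and $V^*$ is the optimal value. A *controller* is a possibly randomized central policy that sees the whole history, including the current state. The best controller attains the multiagent MDP value $V^M\ge V^*$.

We take the action sets $A_i$ to be disjoint and put $A=\bigcup_iA_i$. A joint action is then a set $S\subseteq A$ with one element from each $A_i$. We identify sets with their indicator vectors and write $S+a$ for $S\cup\{a\}$.

**Definition 2.** A function $f$ on a product of integer intervals is *diminishing* if it is nondecreasing and
$$f(v+\delta)-f(v)\le f(u+\delta)-f(u)\qquad\text{for all }u\le v,\ \delta\ge0,\tag{1}$$
whenever both sides are defined.

Equivalently, $f$ is nondecreasing and all its second differences, in two equal or distinct coordinates, are nonpositive. On sets, these are the monotone submodular functions.

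## 3 Diminishing Influence

### 3.1 Structural Assumptions

We distinguish four kinds of state factors.

- The *context* $c^t$ is an uncontrolled Markov chain with an explicit transition table and a fixed initial value. It can represent the weather or a clock.
- The *menu* $M_i^t\subseteq A_i$ is the nonempty set of actions available to agent $i$. Given $c^t$, menus are drawn from explicitly listed distributions, independently of each other, of the physical state and of the past.
- The *physical factors* $x=(x_1,\dots,x_m)$ take values $x_j\in\{0,\dots,L_j\}$. We write $0$ and $\top$ for the lowest and highest physical states. The initial distribution is efficiently samplable.
- The *auxiliary factors* have arbitrary dynamics but affect only observations and other auxiliary factors. They can model sensor states and communication channels.

Given the history through the joint action $S^t$, the variables $c^{t+1},x_1^{t+1},\dots,x_m^{t+1}$ are independent, and $x_j^{t+1}$ has distribution $P_j(\cdot\mid c^t,x^t,S^t)$. The reward is $R(c^t,x^t,S^t)$. Before acting, agent $i$ sees $c^t$ and $M_i^t$, together with arbitrary further observations. Contexts and menus may be trivial.

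**Definition 3.** The problem has *diminishing influence* if $R$ and all $P_j$ are specified for every $S\subseteq A$ and, for every context:

1. $R$ is nonnegative and diminishing in $(x,S)$;
2. for all $j$ and $\ell$, $\Pr(x_j'\ge\ell\mid c,x,S)$ is nondecreasing and $\mathbf E[\min(x_j',\ell)\mid c,x,S]$ is diminishing in $(x,S)$.

We scale rewards to lie in $[0,1]$. A set $S$ with several actions of one agent plays the role of the superhero in [18]: it is used for bounding and is never executed.

Condition 2 can be checked one CPT at a time. For a binary factor it says that $\Pr(x_j'=1)$ is monotone submodular. Our running example is the noisy-OR network
$$\Pr(x_j'=1\mid x,S)=1-(1-\beta_{0j})\prod_l(1-\beta_{lj}x_l)\prod_{a\in S}(1-\beta_{aj}),\tag{2}$$
with arbitrary parameters in $[0,1]$. Here a site is in good condition if it becomes so spontaneously, stays so, is helped by a neighbor, or is served by an agent.

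The bound of [18] can be loose even for (2). Let one agent serve one of $m$ sites once, for a reward of 1. Every sub-problem assumes that one of its own sites is served. With at most $b$ sites per sub-problem, the bound is at least $m/b$.

### 3.2 Influence Strength

Fix the contexts from stage $t$ onward. Let $F_t(x,S^t,\dots,S^{h-1})$ be the expected remaining reward when these sets are played from physical state $x$.

**Lemma 1.** *$F_t$ is diminishing, jointly in all its arguments.*

*Proof.* See Appendix A. ∎

An action therefore contributes most when nothing else helps, and least when everything else does. Averaging over future contexts given $c^t=c$, these extremes are
$$\mu_t(c,a)=\mathbf E\big[F_t(0,\{a\},\emptyset,\dots,\emptyset)-F_t(0,\emptyset,\dots,\emptyset)\big],$$
$$\lambda_t(c,a)=\mathbf E\big[F_t(\top,A,A,\dots,A)-F_t(\top,A\setminus\{a\},A,\dots,A)\big].$$
We call $\lambda$ the *pessimistic marginal value*.

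**Definition 4.** The problem has *influence strength at most* $\kappa\in[0,1]$ if $\lambda_t(c,a)\ge(1-\kappa)\mu_t(c,a)$ for all $t,c,a$.

This is a dynamic version of total curvature [7]. Every problem with diminishing influence has strength at most 1. Through Section 5, we fix a problem with diminishing influence and strength at most $\kappa$.

### 3.3 Plans

A *local plan* $\sigma$ lets agent $i$ play $\sigma_i^t(c^t,M_i^t)\in M_i^t$. It is a feasible decentralized policy. We write $Z^t$ for its random joint action at stage $t$. The fictitious *idle plan* has $Z^t=\emptyset$, and its value is denoted $V^\emptyset$.

For either kind of plan, let $Q_t(c,x,S)$ be the expected remaining reward when $S$ is played at stage $t$ and the plan is followed afterwards. Let $W_t(c,x)=\mathbf E\,Q_t(c,x,Z^t)$, averaging over menus, and let $W_h=0$.

**Corollary 1.** *$Q_t(c,\cdot,\cdot)$ is diminishing, and for $a\notin S$,*
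$$\lambda_t(c,a)\le Q_t(c,x,S+a)-Q_t(c,x,S)\le\mu_t(c,a).\tag{3}$$

*Proof.* $Q_t$ is an average of $F_t(x,S,Z^{t+1},\dots,Z^{h-1})$ over future contexts and menus, whose distribution does not depend on $(x,S)$. Apply Lemma 1 to each term. ∎

For any controller $\pi$, the conditional expectation of the stage reward plus $W_{t+1}(c^{t+1},x^{t+1})$ is $Q_t(c^t,x^t,S^t)$. Telescoping gives the performance difference identity [12]:
$$V(\pi)-V(\sigma)=\sum_t\mathbf E_\pi\big[Q_t(c^t,x^t,S^t)-W_t(c^t,x^t)\big].\tag{4}$$

For any weights $w_t(c,a)$, we abbreviate
$$w(\pi)=\mathbf E_\pi\sum_t\sum_{a\in S^t}w_t(c^t,a).$$
Applying (3) and (4) to the idle plan yields, for every controller,
$$\lambda(\pi)\le V(\pi)-V^\emptyset\le\mu(\pi).\tag{5}$$

## 4 Local Upper Bounds

Our sub-problems each consist of one agent at one stage. Fix a local plan $\sigma$, with its functions $Q_t$ and $W_t$. Let $Z^t_{<i}$ contain its actions for agents $1,\dots,i-1$.

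**Definition 5.** The *influence-optimistic marginal value* of $a\in A_i$ is
$$d_t(c,a)=\mathbf E\big[Q_t(c,0,Z_{<i}^t+a)-Q_t(c,0,Z_{<i}^t)\big],$$
where the expectation is over menus given $c$. The *local value* of agent $i$ at stage $t$ is
$$\hat v_{i,t}=\mathbf E\max_{a\in M_i^t}\big[d_t(c^t,a)+\lambda_t(c^t,a)\big].$$

The optimism lies in the argument $0$: no influence from the past competes with $a$. By (3), $\lambda\le d\le\mu$. The next two lemmas show that these values are large enough to bound every controller, yet small enough for $\sigma$ to earn them.

**Lemma 2.** *For every controller $\pi$,*
$$V(\pi)\le V(\sigma)-\lambda(\sigma)+d(\pi).$$

*Proof.* Fix $t,c,x$ and a joint action $S=\{s_1,\dots,s_n\}$. Draw the plan's joint action $Z$ from fresh menus. By Corollary 1, the function
$$f(Y)=Q_t(c,x,Y)-\sum_{a\in Y}\lambda_t(c,a)$$
is monotone submodular. Hence
$$f(S)\le f(S\cup Z)\le f(Z)+\sum_i\big[f(Z+s_i)-f(Z)\big].$$
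The $i$-th bracket is at most
$$Q_t(c,0,Z_{<i}+s_i)-Q_t(c,0,Z_{<i})-\lambda_t(c,s_i).$$
If $s_i\notin Z$, this follows from (1), because $(0,Z_{<i})\le(x,Z)$. If $s_i\in Z$, the bracket is zero, and the displayed quantity is nonnegative by (3).

The terms $\lambda_t(c,s_i)$ cancel against those in $f(S)$. Averaging over $Z$ gives
$$Q_t(c,x,S)-W_t(c,x)\le\sum_id_t(c,s_i)-\mathbf E\sum_{a\in Z}\lambda_t(c,a).$$
This holds for all $(c,x,S)$, so we may substitute it into (4). Contexts have the same distribution under $\pi$ and $\sigma$, so the subtracted terms sum to $\lambda(\sigma)$. ∎

**Lemma 3.** $d(\sigma)\le V(\sigma)$.

*Proof.* Given $c$, the plan's action for agent $i$ is independent of $Z^t_{<i}$. The marginal values therefore telescope over agents:
$$\mathbf E\Big[\sum_{a\in Z^t}d_t(c,a)\Bigm|c^t=c\Big]=W_t(c,0)-Q_t(c,0,\emptyset).$$
Rewards are nonnegative and $W_{t+1}$ is nondecreasing in $x$, so
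$$Q_t(c,0,\emptyset)\ge\mathbf E[W_{t+1}(c^{t+1},0)\mid c^t=c].$$
Averaging over contexts and telescoping over stages gives $d(\sigma)\le W_0(c^0,0)\le V(\sigma)$. ∎

## 5 Global Upper Bounds

### 5.1 Combining Local Values

For a local plan $\sigma$, define
$$\hat V(\sigma)=\frac{V(\sigma)-\lambda(\sigma)+\sum_{i,t}\hat v_{i,t}+(1-\kappa)V^\emptyset}{2-\kappa}.\tag{6}$$
Evaluating the terms requires simulating the model, but each maximization involves only one agent's menu.

**Theorem 1.** *Under diminishing influence of strength at most $\kappa$, every local plan satisfies $V^*\le V^M\le\hat V(\sigma)$.*

*Proof.* A controller $\pi$ must choose from the menus, and it cannot affect their distribution. Thus $d(\pi)+\lambda(\pi)\le\sum_{i,t}\hat v_{i,t}$. By Lemma 2,
$$V(\pi)+\lambda(\pi)\le V(\sigma)-\lambda(\sigma)+\sum_{i,t}\hat v_{i,t}.$$
By Definition 4 and (5), $\lambda(\pi)\ge(1-\kappa)(V(\pi)-V^\emptyset)$. Rearranging proves the claim. ∎

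### 5.2 A Matching Policy

For $a\in A_i$, the value $d_t(c,a)$ depends on $\sigma$ only through later stages and through agents $1,\dots,i-1$ at stage $t$. We can therefore construct a plan for $t=h-1,\dots,0$ and, within each stage, for $i=1,\dots,n$, by setting
$$\sigma_i^t(c,M)\in\arg\max_{a\in M}\big[d_t(c,a)+\lambda_t(c,a)\big].\tag{7}$$
We call this the *backward greedy plan*. It does not depend on $\kappa$. Define
$$\rho=\begin{cases}2/(2-\kappa)&\text{if }V^\emptyset=0,\\ 1+\kappa&\text{otherwise.}\end{cases}$$
In both cases $\rho\le2$.

**Theorem 2.** *Under diminishing influence of strength at most $\kappa$, the backward greedy plan satisfies*
$$V(\sigma)\le V^*\le V^M\le\hat V(\sigma)\le\rho\,V(\sigma).$$

*Proof.* By (7), $\sum_{i,t}\hat v_{i,t}=d(\sigma)+\lambda(\sigma)$. The numerator of (6) is therefore
$$B(\sigma)=V(\sigma)+d(\sigma)+(1-\kappa)V^\emptyset.$$
We show that every local plan satisfies
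$$B(\sigma)\le(2-\kappa)\rho\,V(\sigma).\tag{8}$$
If $V^\emptyset=0$, this is Lemma 3. In general, (5) and $\lambda\ge(1-\kappa)d$ give $V^\emptyset\le V(\sigma)-(1-\kappa)d(\sigma)$. Hence
$$B(\sigma)\le(2-\kappa)\big(V(\sigma)+\kappa\,d(\sigma)\big),$$
and Lemma 3 again yields (8). ∎

In particular, no investment in sensors or communication can increase the value by more than a factor $\rho$.

### 5.3 Computational Complexity

**Theorem 3.** *Given a problem with diminishing influence, an upper bound $\kappa$ on its strength, and $\eta,\delta\in(0,1)$, one can compute a local plan $\sigma$ and a number $\hat V$ such that, with probability at least $1-\delta$,*
$$V^*\le V^M\le\hat V\le\rho\,V(\sigma)+\eta.$$
*The running time is polynomial in the model size, $h$, $1/\eta$ and $\log(1/\delta)$. The choice $\kappa=1$ is always valid and gives $\rho=2$.*

*Proof.* Put $\theta=\eta/(10nh)$. Run (7) with estimates of $d_t(c,a)$ and $\lambda_t(c,a)$ obtained from fresh simulations. Then estimate $V(\sigma)$ and $V^\emptyset$.

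Conditional on earlier choices, each estimated quantity is the mean of an efficiently samplable variable in $[-h,h]$. There are polynomially many such quantities. By Hoeffding's inequality and a union bound, polynomially many samples make all errors at most $\theta$ with probability $1-\delta$.

On this event, every chosen action has a true score within $4\theta$ of the best in its menu. The numerator of (6) is thus at most $B(\sigma)+4nh\theta$.

The distributions of contexts and menus are explicit, so the estimates determine a number $\tilde B$ within $(nh+2)\theta$ of $B(\sigma)$. Output
$$\hat V=\frac{\tilde B+(5nh+2)\theta}{2-\kappa}.$$
Then $\hat V\ge\hat V(\sigma)\ge V^M$. By (8), $\hat V\le\rho V(\sigma)+(6nh+4)\theta\le\rho V(\sigma)+\eta$. ∎

## 6 Optimality of the Guarantees

The backward greedy plan ignores all observations of the physical state, so one might expect a better algorithm to exist. We first construct a network in which observations are worth the full factor $2/(2-\kappa)$. We then make it NEXP-hard to decide whether the agents can obtain them.

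### 6.1 The Value of Observations

Fix a rational $\kappa\in(0,1]$. The construction has a rational parameter $q\in(0,1/2]$ and integer parameters $k,J,N$. Put $r=1-q$.

**The tree.** Take a complete $J$-ary tree of height $k$, with all nodes initially off. A leaf turns on if it is served. A node that is on turns its parent on with probability $q$, using one independent coin per edge.

The tree is processed depth first. Each step either offers a leaf for service or, once a subtree is finished, tosses the coin on the edge above it. Let $D$ be the number of steps. For a leaf $w=(j_1,\dots,j_k)\in\{0,\dots,J-1\}^k$, define
$$p_w=r^{j_1+\dots+j_k},\qquad s=q^k\sum_wp_w=(1-r^J)^k.$$

**The agents.** We process $N$ copies of the tree in parallel. For each leaf $w$ there are $n_w=\lceil(1+q)Np_w\rceil$ agents. Each can serve $w$ in one copy of its choice, or take an action with no effect. We take $N$ large enough that $n_w\le(1+2q)Np_w$ for all $w$.

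**The dynamics.** The physical state has layers $1,\dots,D$, each holding one bit per node and copy. Initially all bits are zero. At every transition, layer $\ell$ becomes a copy of layer $\ell-1$ with step $\ell$ applied, where layer 0 is identically zero.

A new batch of $N$ trees therefore starts at each stage and finishes $D$ stages later. Different batches use different coins and different agent–stage pairs. The CPTs are stationary and have the form (2).

**The reward.** Before scaling, the stage reward is
$$R=\kappa\cdot\#\{\text{roots on in layer }D\}+(1-\kappa)q^k\cdot\#\{\text{serving actions in }S\}.$$
A lone serving action reaches its root with probability $q^k$. It thus has $\mu\le q^k$ and $\lambda\ge(1-\kappa)q^k$. All other actions have $\mu=\lambda=0$. The network therefore has diminishing influence of strength at most $\kappa$, and $V^\emptyset=0$.

For any feasible joint action, the second reward term is at most $(1-\kappa)(1+2q)N$. In particular, $R\le2N$.

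**Lemma 4.** *Let $\alpha=(1+2q)\ln(1/r)/q$. Under any fixed sequence of joint actions, the expected fraction of roots that are on in layer $D$ is, at every stage, at most*
$$\frac{\alpha}{1+\alpha}+\Big(\frac23\Big)^{k-1}\alpha^2.$$

*Proof.* See Appendix A. ∎

**Lemma 5.** *For every $\varepsilon\in(0,1)$, the parameters can be chosen so that:*

1. *every fixed action sequence earns at most $(1-\kappa/2+\varepsilon)N$ per stage in expectation;*
2. *some controller earns at least $(1-\varepsilon)N$ per completed batch in expectation.*

*Proof.* As $q\to0$, we have $\alpha\to1$. Choose $q\le\varepsilon/3$ small, and then $k$ large, so that the bound of Lemma 4 is at most $1/2+\varepsilon$. Next choose $J$ with $s\ge1-q$. Part 1 follows from
$$\kappa(1/2+\varepsilon)+(1-\kappa)(1+2q)\le1-\kappa/2+\varepsilon.$$

For part 2, first suppose that agents are never in short supply. The controller *attempts* the root of each copy, as follows. To attempt a leaf, it serves it. To attempt an internal node, it attempts the children in order, deciding after each child's edge step whether to stop:

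- if the child is on, it stops exactly when the parent has turned on;
- if the child is off, it stops with probability $q$, using a coin of its own.

In both cases the stopping probability is $q$, whatever happened before. Leaf $w$ is therefore served with probability $p_w$.

Let $s_j$ be the probability that an attempted node of height $j$ turns on. Then $s_0=1$ and
$$s_{j+1}=\sum_{l<J}r^lq\,s_j=(1-r^J)s_j.$$
So each root turns on with probability $s$.

The copies are independent. By the law of large numbers, for large $N$ the following all hold with probability at least $1-q$:

- no leaf $w$ needs more than $n_w$ agents;
- at least $(s-q)N$ roots turn on;
- the number of serving actions, multiplied by $q^k$, is at least $(s-q)N$.

The real controller follows this rule in each batch unless a shortage occurs. Its expected reward per batch is at least $(1-q)(s-q)N\ge(1-3q)N$. ∎

With agents that observe nothing and a long horizon, Lemma 5 shows that $V^M/V^*$ can approach $2/(2-\kappa)$. Theorem 2 thus gives the exact worst-case value of information when $V^\emptyset=0$.

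### 6.2 Hardness of Better Guarantees

We use the following result of Feige and Lovász [10]. For every language in NEXP and every constant $\varepsilon>0$, there is a randomized polynomial-time verifier that sends one question to each of two noncommunicating provers and reads their answers. On members of the language, some pair of provers is always accepted. On non-members, every pair is accepted with probability at most $\varepsilon$.

**Theorem 4.** *For every rational $\kappa\in(0,1]$ and every $\varepsilon>0$, there is a constant $\gamma>0$ such that it is NEXP-hard to distinguish*
$$V^*\ge(1-\varepsilon)\gamma h\qquad\text{from}\qquad V^*\le(1-\kappa/2+\varepsilon)\gamma h.$$
*This holds for problems with diminishing influence of strength at most $\kappa$, with $V^\emptyset=0$, trivial contexts and menus, and $h$ written in unary. The physical part is fixed, and the input is encoded in the auxiliary factors.*

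*Proof.* We prove the statement with $3\varepsilon$ in place of $\varepsilon$, for rational $\varepsilon\in(0,1)$. Take the network of Lemma 5, whose size depends only on $\kappa$ and $\varepsilon$. Add two agents, the provers, each with two actions that have no effect on physical factors or rewards.

Auxiliary factors simulate the verifier for a NEXP-complete language during the first $T$ stages, where $T$ is polynomial in the input length. They consist of a clock, the verifier's random bits, its circuit gates, and shift registers, so all their CPTs have polynomial size. Each prover observes its own question bit by bit, and its subsequent actions are recorded as its answer. No agent observes anything else during this period.

From stage $T$ onward, all agents observe the physical state if the verifier accepted, and nothing otherwise. These observation tables have constant size. Set $h=\lceil(T+D)/\varepsilon\rceil$.

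Suppose the input is a member. The provers can then ensure acceptance. From stage $T$, all agents know the physical state and can execute a common deterministic optimal policy of the physical MDP. It does at least as well as the controller of Lemma 5, which completes $h-T-D$ batches. Hence
$$V^*\ge(h-T-D)(1-\varepsilon)N\ge(1-2\varepsilon)Nh.$$

Suppose the input is not a member, and fix any deterministic joint policy. The verifier accepts with probability at most $\varepsilon$. Its verdict is determined by its random bits, which are independent of the physical coins. Conditional on any rejecting choice of those bits, all actions form a fixed sequence. Using Lemma 5 and $R\le2N$,
$$V^*\le(1-\kappa/2+\varepsilon)Nh+2\varepsilon Nh.$$

Scaling the rewards into $[0,1]$ replaces $N$ by a constant $\gamma$. ∎

**Corollary 2.** *Fix a rational $\kappa\in(0,1]$ and $1\le\rho'<2/(2-\kappa)$. Unless NEXP = BPP, no randomized algorithm with the running time of Theorem 3 can, on all problems of Theorem 4, produce either of the following:*

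1. *a number with $V^*\le\hat V\le\rho'V^*+\eta$;*
2. *a joint policy, executable in polynomial time, with $V^*\le\rho'V(\pi)+\eta$.*

*Proof.* Choose $\varepsilon$ with $\rho'(1-\kappa/2+\varepsilon)<1-\varepsilon$, and then a sufficiently small constant $\eta$. The number $\hat V$ separates the two cases of Theorem 4. So does $V(\pi)$, with a gap proportional to $h$, and it can be estimated by simulation. ∎

## 7 Related Work

**Optimism with respect to influences.** Oliehoek, Spaan and Witwicki [18] introduced influence-optimistic bounds, and proposed influence strength and pessimistic bounds as subjects for study. Their bounds apply to general factored Dec-POMDPs. Ours require diminishing influence and come with a guaranteed factor. Congeduti, Mey and Oliehoek [8] bound the additive loss of a best response to an approximate influence.

**Submodular multiagent planning.** Constant-factor guarantees are known for event detection [14] and for transition-independent agents with submodular rewards [15]. Chen et al. [6] study greedy policy optimization and learning with submodular rewards. The closest planning result is that of Sahabandu et al. [21]. They allow transition dependence of size $\delta$ and obtain a factor near 2, with an additive loss proportional to $n\delta$ and to an ergodicity constant. We impose diminishing returns on the transitions themselves, and need neither weak dependence nor ergodicity.

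**Control of spreading processes.** For binary states, Lemma 1 is a form of the submodularity theorems of Kempe, Kleinberg and Tardos [13] and of Mossel and Roch [17]. Its multi-level form follows the theory of stochastic directional convexity [16]. For networked restless bandits, Zhang, Sun and Wang [24] obtain a guarantee for a single greedy Bellman update, assuming a submodular value function. Our argument uses this property only for the values of plans, where Lemma 1 guarantees it.

**Adaptivity gaps.** Superposing an independent plan on an adaptive policy is a technique from stochastic submodular optimization [1, 3], where Bradac, Singla and Zuzic [3] obtain a tight gap of 2. Udwani [23] proves a factor 2 for non-adaptive greedy allocation. In these models, items have independent outcomes. Chan and Farias [4] obtain a factor 2 for a state-observing myopic policy in depletion problems. Adaptivity gaps for influence maximization have been studied under myopic [19] and full-adoption feedback [5, 9] on a single random graph. In our setting the effects of actions merge and decay under fresh noise at every stage, and the competitor sees the current state.

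**Greedy methods and curvature.** Rule (7) applies the locally greedy method of Fisher, Nemhauser and Wolsey [11] in reverse time. For static problems, the factor $1+\kappa$ is due to Conforti and Cornuéjols [7]. Separating a linear part and giving it extra weight is an idea of Sviridenko, Vondrák and Ward [22]. Their optimal static ratio is $1-\kappa/e$, compared with $1-\kappa/2$ here.

## 8 Conclusions

For Dec-POMDPs with diminishing influence, optimism about marginal values gives an efficiently computable upper bound and a policy within a factor 2 of it. When the idle system earns nothing, influence strength determines the approximation threshold exactly: the factor $2/(2-\kappa)$ is attainable up to a small additive error, and every smaller constant is NEXP-hard.

Several limitations remain. For $\kappa<1$ and $V^\emptyset>0$, we only place the threshold between $2/(2-\kappa)$ and $1+\kappa$. The hardness proof uses auxiliary factors, so simpler sensors may admit better factors. Finally, menus cannot depend on earlier actions, which excludes agents whose movements constrain their later choices.

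## Appendix A: Proofs

**Proof of Lemma 1.** We use backward induction from $F_h=0$. Write $u=(x,S^t)$ and $v=(S^{t+1},\dots,S^{h-1})$. Since $R$ is diminishing, it suffices to show that
$$\phi(u,v)=\mathbf E\,F_{t+1}(X_1(u),\dots,X_m(u),v)$$
is diminishing, where $X_j(u)$ is the next value of factor $j$.

Generate the $X_j$ from independent uniform variables by inverting their distribution functions. By Definition 3, every realization of $X_j(u)$ is then nondecreasing in $u$. Give each factor its own copy of the argument:
$$\Phi(u_1,\dots,u_m,v)=\mathbf E\,F_{t+1}(X_1(u_1),\dots,X_m(u_m),v).$$
This function is nondecreasing. We check its second differences in two cases.

If the two coordinates do not belong to the same block $u_j$, then in every realization they add two fixed nonnegative increments to the argument of $F_{t+1}$. The second difference is nonpositive by (1) and the induction hypothesis.

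If both belong to $u_j$, condition on the other factors. Then $F_{t+1}$ is a nondecreasing concave function $f$ of $X_j$. Put $\Delta_\ell=f(\ell)-f(\ell-1)$ and $\Delta_{L_j+1}=0$. We have
$$f(z)=f(0)+\sum_{\ell=1}^{L_j}(\Delta_\ell-\Delta_{\ell+1})\min(z,\ell),$$
with nonnegative coefficients. Its expectation is diminishing in $u_j$ by Definition 3.

Thus $\Phi$ is diminishing. Finally, $\phi(u,v)=\Phi(u,\dots,u,v)$. Repeating an argument is linear and preserves order, so (1) passes from $\Phi$ to $\phi$. ∎

**Proof of Lemma 4.** For a real vector $b\ge0$ indexed by the leaves of a tree of height $l$, define
$$\psi_1(b)=1-r^{\sum_jb_j},\qquad\psi_{l+1}(b)=1-\prod_{j<J}\big(1-q\,\psi_l(b^j)\big),$$
where $b^j$ is the restriction of $b$ to the $j$-th subtree.

Suppose $b_w$ agents serve leaf $w$ in some copy. A node of height 1 turns on with probability $1-r^{\#\text{served children}}$, which is at most $\psi_1$. By induction, the root turns on with probability at most $\psi_k(b)$.

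Let $\xi_w$ indicate that all coins between the parent of $w$ and the root succeed. Another induction gives
$$\psi_k(b)=1-\mathbf E\,r^{\sum_w\xi_wb_w}.$$
Hence $\psi_k$ is nondecreasing and concave. In any batch, including those only partly inside the horizon, the average of $b_w$ over the copies is at most $(1+2q)p_w$. By Jensen's inequality, the expected fraction of roots that are on is at most $\psi_k((1+2q)p)$.

Let $p^{(l)}$ be the vector $p$ for height $l$. For $z\ge0$, define
$$g_l(z)=\psi_l\Big(\frac{qz}{\ln(1/r)}\,p^{(l)}\Big),\qquad g(z)=\frac z{1+z}.$$
The quantity to be bounded is $g_k(\alpha)$, and
$$g_1(z)=1-e^{-z(1-r^J)},\qquad g_{l+1}(z)=1-\prod_{j<J}\big(1-q\,g_l(zr^j)\big).$$
We prove by induction that
$$g_l(z)\le g(z)+(2/3)^{l-1}z^2.$$
For $l=1$, this follows from $g_1(z)\le z\le g(z)+z^2$.

For the induction step, note that $1-q\,g(z)=(1+rz)/(1+z)$. The corresponding product telescopes:
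$$1-\prod_{j<J}\big(1-q\,g(zr^j)\big)=1-\frac{1+zr^J}{1+z}\le g(z).$$
On $[0,1]^J$, the map $y\mapsto1-\prod_j(1-qy_j)$ has all partial derivatives in $[0,q]$. Therefore
$$g_{l+1}(z)\le g(z)+q\sum_{j<J}(2/3)^{l-1}z^2r^{2j}\le g(z)+\frac{(2/3)^{l-1}z^2}{1+r}.$$
Since $r\ge1/2$, the last term is at most $(2/3)^lz^2$. Taking $l=k$ and $z=\alpha$ completes the proof. ∎
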